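# ON THE CONSISTENCY OF BAYES' ESTIMATES UNDER CONVEX RESTRICTIONS IN THE DISCRETE CASE

Claude

*Autonomous unpublished manuscript*

## 1. Summary

Freedman (1963) considered independent observations from an unknown distribution $\theta$ on a countable set. If the set is finite, the posterior is consistent at every point of the topological carrier of the prior. If it is infinite, this can fail badly. It remains true, however, for *tail-free* priors, which produce a distribution by cutting a stick at independently chosen proportions.

Suppose now that the owner of a tail-free prior learns that $\theta$ lies in a set $K$ of positive prior probability, and conditions on this fact. The set might express a bound on a moment, a stochastic ordering, or an envelope for the tail. With finitely many states no harm can result. With infinitely many, conditioning destroys the independence on which the proof of consistency rests. Which side information is safe?

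We show that *every convex $K$ is safe* for a class of priors which we call regular (Definition 2). The class contains:

- all Dirichlet measures with positive summable parameters;
- tail-free priors with beta $(a_k,b_k)$ cuts, provided $a_k+b_k\ge1$;
- tail-free priors whose cuts have a common positive $C^2$ density on $[0,1]$.

After such a prior is conditioned on a convex set of positive probability, the posterior is consistent exactly on the new carrier. No condition is placed on the entropy or the tail of $\theta$. Section 3 derives this from a bound on the posterior which holds for every sample and whose constant does not depend on $K$.

Independence is replaced in the proof by an inequality of Brunn–Minkowski type, established in Section 4. For example, beta cuts with $a_k+b_k\ge1$ give
$$\mu[(1-t)A+tB]\ge\mu(A)\mu(B),$$
although $\mu$ need not be log-concave. For identically distributed beta $(a,b)$ cuts, this holds if and only if $a+b\ge1$.

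Section 5 shows that both hypotheses matter. A Dirichlet prior conditioned on the union of *two* closed convex sets can be inconsistent at a point of its carrier. So can a tail-free prior which is not regular, conditioned on *one* closed convex set, even if all its cuts are beta, or all have smooth positive densities.

Earlier results on consistency throughout the carrier, beginning with [6] and [7], exploit the independence or conjugacy of the prior. The property is fragile: mixing priors can destroy it, as shown by Freedman and Diaconis (1983) and, for continuous data, Linero (2026). The general theorems of Schwartz (1965) and of Ghosal, Ghosh and van der Vaart (2000) require prior mass in Kullback–Leibler neighborhoods, which may be absent here (Remark 5). Restricted Dirichlet priors on finitely many cells were used by Sedransk, Monahan and Chiu (1985). Binette and Guillotte (2018) allow convex restrictions for certain sieve priors on bounded densities. Our Theorem 2 is a countable counterpart of the bounds of Diaconis and Freedman (1990) for finitely many cells. To our knowledge, arbitrary convex restrictions of tail-free priors have not been treated before.

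Several tools are borrowed. Comparing a distribution with its mixture with a better one is the device used for maximum likelihood in convex models by Pfanzagl (1988) and van de Geer (1993). Our coupling is that of Knothe (1957), and inequality (9) is the displacement convexity argument of McCann (1997). The use of a complementary mean comes from the theory of four functions inequalities [1], [3], [10], [11], [14]. In particular, the gamma case of Lemma 2 is a continuous instance of the scheme of Halikias, Klartag and Slomka (2019), and is close to the entropy inequalities for power means of Madiman, Melbourne and Roberto (2025); we claim no novelty for it. The beta case, and the averaging over the mixing weight in Lemma 2(ii), appear to be new.

## 2. Notations and definitions

Let $I=\{1,2,\dots\}$ and let $\Lambda$ be the set of probabilities on $I$. The Hellinger distance is given by
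$$h(\lambda,\lambda')^2=\sum_i\big[\lambda(i)^{1/2}-\lambda'(i)^{1/2}\big]^2 .$$
On $\Lambda$ it induces the topology of coordinatewise convergence, which is also the $l_1$ topology. A prior is a Borel probability on $\Lambda$. Its carrier $C(\mu)$ consists of the points all of whose neighborhoods have positive measure.

Under $P_\theta$, the observations $X_1,X_2,\dots$ are independent with distribution $\theta$. Write $p_n\in\Lambda$ for the vector of relative frequencies in the first $n$, and
$$\ell_n(\lambda)=\sum_{j\le n}\log\lambda(X_j)=n\sum_ip_n(i)\log\lambda(i).$$
The posterior $\mu_n$ has $\mu$-density proportional to $e^{\ell_n}$. Our priors live on strictly positive vectors, so it is always defined.

**DEFINITION 1.** The pair $(\theta,\mu)$ is *consistent* if, $P_\theta$-almost surely, $\mu_n(U)\to1$ for every neighborhood $U$ of $\theta$.

In that case the Bayes' estimates $\int\lambda(i)\,\mu_n(d\lambda)$ converge almost surely to $\theta(i)$.

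For strictly positive $\lambda$, put
$$R_k(\lambda)=\sum_{i\ge k}\lambda(i),\qquad V_k(\lambda)=\lambda(k)/R_k(\lambda).$$
The $V_k$ are the *cuts*. They determine $\lambda$, and $R_k=\prod_{j<k}(1-V_j)$. We call $\mu$ *tail-free* if the cuts are independent under $\mu$; this is the case $[\mu]=1$ of [7]. The law of $V_k$ is written $m_k$.

Let $\alpha(i)>0$ and $|\alpha|=\sum\alpha(i)<\infty$. Let the $G(i)$ be independent gamma variables with shapes $\alpha(i)$ and unit scale, and let $|G|$ be their sum. The law of $G/|G|$ is the *Dirichlet measure* with parameter $\alpha$. The sum $|G|$ is gamma with shape $|\alpha|$, and is independent of $G/|G|$.

**DEFINITION 2.** A prior $\mu$ on $\Lambda$ is *regular* in either of two cases.

*Case A.* It is a Dirichlet measure.

*Case B.* It is tail-free, and there is an $M\ge1$ such that each $m_k$ is either beta $(a_k,b_k)$ with $a_k+b_k\ge1$, or has a density $f$ on $(0,1)$ satisfying
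$$f\ge1/M,\qquad v\mapsto\tfrac12Mv^2-\log f(v)\ \text{ is convex}.\tag{1}$$

Every positive $C^2$ density on $[0,1]$ satisfies (1) for some $M$. Case B includes uniform cuts, arcsine cuts, and the Pitman–Yor cuts, beta $(1-\sigma,\beta+k\sigma)$ with $\beta\ge0$. Dirichlet measures have beta cuts too, but with $a_k+b_k\to0$.

Write $D(P\mid\mu)=\int\log(dP/d\mu)\,dP$ for relative entropy, with the value $\infty$ unless $P\ll\mu$. A random variable in the first place stands for its law. We use the following standard facts; see [5].

- $D$ is convex in $P$ and does not increase under measurable maps.
- On a countable product, $D$ obeys the chain rule.
- For measurable $\psi\le0$,
$$\log\int e^\psi\,d\mu\ge\int\psi\,dP-D(P\mid\mu).\tag{2}$$

We also use Pinsker's inequality, $|P(E)-\mu(E)|^2\le\frac12D(P\mid\mu)$. Put $\operatorname{logit}t=\log[t/(1-t)]$.

**DEFINITION 3.** The prior $\mu$ satisfies the *mixing inequality* with constant $\kappa>0$ if the following holds. Given $P$ and $Q$ of finite entropy relative to $\mu$, there are jointly distributed $\xi\sim P$, $\eta\sim Q$ and $T\in(0,1)$ with $E|\operatorname{logit}T|\le\kappa$ and
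$$D\big((1-T)\xi+T\eta\mid\mu\big)\le D(P\mid\mu)+D(Q\mid\mu).\tag{3}$$

Finally, a function $g$ on $\Lambda$ is *quasi-concave* if $g((1-t)x+ty)\ge\min[g(x),g(y)]$ for all $x,y\in\Lambda$ and $0<t<1$. Examples are the indicator of a convex set, and $e^{-\Phi}$ for convex $\Phi$.

## 3. Convex restrictions preserve consistency

Throughout this section $\mu$ is regular, $g:\Lambda\to[0,1]$ is Borel and quasi-concave with $\int g\,d\mu>0$, and
$$d\nu=g\,d\mu\Big/\int g\,d\mu .$$
If $g$ is the indicator of a convex set $K$, then $\nu=\mu(\cdot\mid K)$.

**THEOREM 1.** *For $\theta\in\Lambda$, the pair $(\theta,\nu)$ is consistent if and only if $\theta\in C(\nu)$.*

We obtain this from an estimate in which the true distribution plays no part.

**THEOREM 2.** *There is a constant $c$, depending only on $|\alpha|$ in Case A and only on $M$ in Case B, such that for every $n$, every sample and every $r>0$,*
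$$\nu_n\{\lambda: h(\lambda,p_n)\ge cr\}\le e^{-nr^2}\Big/\int_{h(\lambda,p_n)\le r}g\,d\mu .\tag{4}$$

The plan is to take a distribution which fits badly and mix it with one which fits well. By convexity the mixture respects the restriction. By Lemma 1 it gains likelihood. By the mixing inequality, proved in Section 4, it loses only a controlled amount of prior probability.

**LEMMA 1.** *Let $p\in\Lambda$ have finite support, and let $x,y\in\Lambda$ be strictly positive. Suppose $h(y,p)\le r$ and $h(x,p)\ge cr$, where $c\ge10$. Then for $0\le t<1$,*
$$F(t):=\sum_ip(i)\log\frac{(1-t)x(i)+ty(i)}{x(i)}\ \ge\ \frac{c^2r^2}{64}\min(t,\tfrac12)-r^2\log\frac1{1-t}.$$

PROOF. Operations on vectors are coordinatewise, and $\|\cdot\|$ is the $l_2$ norm. Put $z=(1-t)x+ty$ and $v=\sqrt{py}$. Since $(1-t)(y-x)=y-z$,
$$(1-t)F'(t)=\sum\frac{py}{z}-1=\sum\frac{(v-z)^2}{z}-h(p,y)^2\ge\|\sqrt v-\sqrt z\|^2-r^2 .$$
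Each coordinate of $v$ lies between those of $p$ and $y$, so $\|\sqrt v-\sqrt y\|\le r$. Also
$$|\sqrt z-\sqrt y|=\frac{(1-t)|x-y|}{\sqrt z+\sqrt y}\ge\tfrac12(1-t)\,|\sqrt x-\sqrt y| .$$
For $t\le\frac12$ it follows that $\|\sqrt v-\sqrt z\|\ge\frac14(c-1)r-r\ge cr/8$. Hence $F'(t)\ge c^2r^2/64-r^2/(1-t)$ for $t\le\frac12$, and $F'(t)\ge-r^2/(1-t)$ for all $t$. Integrate, using $F(0)=0$. ∎

PROOF OF THEOREM 2. By Theorem 3 below, $\mu$ satisfies the mixing inequality with a constant $\kappa$ depending only on $|\alpha|$ or $M$. Define $c>10$ by
$$c^2=128(1+e^{2\kappa})(\kappa+2).$$
Let $A=\{h(\cdot,p_n)\ge cr\}$ and $B=\{h(\cdot,p_n)\le r\}$, and put
$$Z=\int ge^{\ell_n}d\mu,\qquad Z_A=\int_Age^{\ell_n}d\mu,\qquad W=\int_Bg\,d\mu .$$
We may assume $Z_A>0$ and $W>0$. Let $P$ and $Q$ have $\mu$-densities $1_Age^{\ell_n}/Z_A$ and $1_Bg/W$. These are bounded, so both entropies are finite. Take $\xi,\eta,T$ from Definition 3, and set $\zeta=(1-T)\xi+T\eta$.

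Since $u\log u$ is bounded on $[0,1]$, the variables $\ell_n(\xi)$, $\log g(\xi)$ and $\log g(\eta)$ are integrable, and
$$D(P\mid\mu)=E[\log g(\xi)+\ell_n(\xi)]-\log Z_A,\qquad D(Q\mid\mu)=E\log g(\eta)-\log W .$$
Quasi-concavity and $g\le1$ give $g(\zeta)\ge g(\xi)g(\eta)$. By (2) and (3),
$$\begin{aligned}\log Z&\ge E[\log g(\zeta)+\ell_n(\zeta)]-D(\zeta\mid\mu)\\&\ge E[\ell_n(\zeta)-\ell_n(\xi)]+\log Z_A+\log W .\end{aligned}\tag{5}$$

By Markov's inequality, $|\operatorname{logit}T|\le2\kappa$ with probability at least $\frac12$. Thus $E\min(T,\frac12)\ge\frac12(1+e^{2\kappa})^{-1}$. Moreover,
$$E\log\frac1{1-T}=E\log(1+e^{\operatorname{logit}T})\le\kappa+1.$$
Almost surely $\xi\in A$ and $\eta\in B$, so Lemma 1 yields
$$E[\ell_n(\zeta)-\ell_n(\xi)]\ge nr^2[(\kappa+2)-(\kappa+1)]=nr^2 .$$
Together with (5), this says $Z_A/Z\le e^{-nr^2}/W$, which is (4). ∎

PROOF OF THEOREM 1. Necessity holds because $\nu_n\ll\nu$. Conversely, let $\theta\in C(\nu)$ and $r>0$. By the strong law, $h(p_n,\theta)\to0$ almost surely. As soon as $h(p_n,\theta)\le r/2$, inequality (4) gives
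$$\nu_n\{h(\lambda,\theta)\ge(c+1)r\}\le e^{-nr^2}\Big/\int_{h(\lambda,\theta)\le r/2}g\,d\mu .\tag{6}$$
The denominator is positive and does not depend on $n$. ∎

**REMARK 1.** Inequality (6) also gives rates. Suppose $nr_n^2\to\infty$ and $h(p_n,\theta)\le r_n/2$ with probability tending to 1. If the Hellinger ball of radius $r_n/2$ about $\theta$ has $\nu$-mass at least $\exp(-nr_n^2/2)$, then the posterior contracts at rate $r_n$.

**REMARK 2.** Multiplying a prior by a function bounded away from $0$ and $\infty$ changes posterior probabilities by bounded factors. So Theorem 1 extends to the priors of [7] with $[\mu]=N$, provided that $(\lambda(1),\dots,\lambda(N))$ has a continuous positive density on the closed simplex and the later cuts are as in Case B. Indeed, the uniform density on that simplex has independent beta $(1,N+1-k)$ cuts.

**REMARK 3.** The data may be grouped or observed with error. Let $\Pi$ be a stochastic matrix from $I$ to a countable set, with no zero column, and let the observations have distribution $\theta\Pi$. Since $\lambda\mapsto\lambda\Pi$ is affine, the same proof gives (4) with $h(\lambda\Pi,p_n)$ in place of $h(\lambda,p_n)$. Hence the posterior of $\lambda\Pi$ concentrates at $\theta\Pi$ for every $\theta\in C(\nu)$.

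## 4. Regular priors satisfy the mixing inequality

**THEOREM 3.** *A regular prior satisfies the mixing inequality, with $\kappa$ depending only on $|\alpha|$ in Case A and only on $M$ in Case B. If all the cuts are beta with $a_k+b_k\ge1$, then (3) can be achieved with $T$ equal to any prescribed constant in $(0,1)$.*

**COROLLARY 1.** *Let $\mu$ be a tail-free prior on $\Lambda$ with beta $(a_k,b_k)$ cuts, where $a_k+b_k\ge1$ for all $k$. For Borel sets $A,B$ and $0<t<1$,*
$$\mu[(1-t)A+tB]\ge\mu(A)\mu(B).$$
*If instead $a_1+b_1<1$, the inequality fails for every $t$, even with a positive constant factor on the right.*

We first work on the line. Let $m$ have a positive continuous density $f$ on an open interval, and abbreviate $D(p\mid m)$ to $D(p)$. Suppose $D(p)$ and $D(q)$ are finite, and let $x$ and $y$ be the quantile functions of $p$ and $q$. For $0<s<1$, write $[p,q]_s$ for the law whose quantile function is
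$$z=(1-s)x+sy.$$

**LEMMA 2.** (i) *If $m$ is gamma with any shape, or beta $(a,b)$ with $a+b\ge1$, then $D([p,q]_s)\le D(p)+D(q)$ for every $s$.*

(ii) *Let $f$ satisfy (1), and let $T$ be beta $(\delta,\delta)$ with $\delta=M^{-3}$. If $\operatorname{logit}S=u+\operatorname{logit}T$ for a constant $u$, then $E\,D([p,q]_S)\le D(p)+D(q)$.*

PROOF. A law is absolutely continuous exactly when its quantile function $x$ has $x'>0$ almost everywhere. Its density at $x(\cdot)$ is then $1/x'$ almost everywhere. Therefore
$$D(p)=-\int_0^1\log[f(x)x'],$$
and the same formula holds for $q$ and for $[p,q]_s$.

(i) If $w$ is any nondecreasing function from $(0,1)$ into the interval, then $\int f(w)w'\le1$. By Jensen's inequality, $\int\log[f(w)w']\le0$. So it is enough to find such a $w$ with
$$f(z)z'\cdot f(w)w'\ge f(x)x'\cdot f(y)y'\quad\text{a.e.}\tag{7}$$
We use the elementary inequality, for nonnegative numbers,
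$$(A\dot x+B\dot y)(B\dot x+A\dot y)\ge(A+B)^2\dot x\dot y .\tag{8}$$

*The gamma law.* Write $\dot x=x'/x$, and likewise for the other functions. Then $f(x)x'=\psi(x)\dot x$, with $\psi(x)$ proportional to $x^ae^{-x}$. Take
$$w=\frac{xy}{z}=\Big[\frac{1-s}{y}+\frac sx\Big]^{-1},$$
which is nondecreasing. With $A=(1-s)x/z$ and $B=sy/z$, we have
$$A+B=1,\qquad\dot z=A\dot x+B\dot y,\qquad\dot w=B\dot x+A\dot y.$$
So $\dot z\dot w\ge\dot x\dot y$ by (8). The harmonic mean $w$ is at most $(1-s)y+sx$, whence $z+w\le x+y$. As $zw=xy$, we get $\psi(z)\psi(w)\ge\psi(x)\psi(y)$, and (7) follows.

*The beta law.* Write $\bar x=1-x$ and now $\dot x=x'/(x\bar x)$. Then $f(x)x'=\psi(x)\dot x$, with $\psi(x)$ proportional to $x^a\bar x^b$. Put
$$A=\frac{(1-s)x\bar x}{z\bar z},\qquad B=\frac{sy\bar y}{z\bar z},\qquad J=A+B .$$
Concavity of $x\bar x$ gives $J\le1$. Define $w$ by
$$\operatorname{logit}w=\operatorname{logit}x+\operatorname{logit}y-\operatorname{logit}z .$$
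The partial derivatives of $\operatorname{logit}z$ with respect to $\operatorname{logit}x$ and $\operatorname{logit}y$ are $A$ and $B$, both less than 1. Thus $w$ is nondecreasing, and
$$\dot z=A\dot x+B\dot y,\qquad\dot w=(1-A)\dot x+(1-B)\dot y\ge J^{-1}(B\dot x+A\dot y).$$
By (8), $\dot z\dot w\ge J\dot x\dot y$. Next, the identity
$$xy\bar z+\bar x\bar yz=(1-s)x\bar x+sy\bar y=Jz\bar z$$
shows that $w=xy/(Jz)$ and $\bar w=\bar x\bar y/(J\bar z)$. Consequently $\psi(z)\psi(w)=J^{-a-b}\psi(x)\psi(y)$. The left side of (7) is therefore at least $J^{1-a-b}$ times the right side, and $J^{1-a-b}\ge1$.

(ii) By (1) and the convexity of $-\log$,
$$D([p,q]_s)\le(1-s)D(p)+sD(q)+\tfrac12Ms(1-s)\int_0^1(x-y)^2 .\tag{9}$$
Let $H$ be the distribution function of $m$. Pinsker's inequality gives $|H(x(v))-v|\le[D(p)/2]^{1/2}$ for $0<v<1$, and similarly for $y$. Since $H'\ge1/M$, we obtain $(x-y)^2\le M^2[D(p)+D(q)]$.

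Let $\varphi(\tau)=(1+e^{-\tau})^{-1}$. The density $\pi$ of $\operatorname{logit}T$ is proportional to $[\varphi(1-\varphi)]^\delta$, so $|\pi'|\le\delta\pi$. Since $\varphi'=\varphi(1-\varphi)$, integration by parts gives
$$E\,S(1-S)=-\int\varphi(u+\tau)\pi'(\tau)\,d\tau=\int[1-\varphi(u+\tau)]\pi'(\tau)\,d\tau .$$
Hence $M^3E\,S(1-S)\le\min[ES,E(1-S)]$. Put $s=S$ in (9) and take expectations. The coefficients of $D(p)$ and $D(q)$ are then both at most $E(1-S)+ES=1$. ∎

PROOF OF THEOREM 3. We begin with a construction used in both cases. Let $m=\prod m_k$ be a product measure, and let $P',Q'$ have finite entropy relative to it. Let $U_1,U_2,\dots$ be independent and uniform, and let $\mathcal F_k$ be the $\sigma$-field generated by the first $k$ of them.

Recursively, let $p_k$ be the $P'$-conditional law of the $k$th coordinate given the values $x_1,\dots,x_{k-1}$, and let $x_k$ be its $U_k$-quantile. Define $q_k$ and $y_k$ from $Q'$ in the same way, using the same $U_k$. Then $(x_k)\sim P'$ and $(y_k)\sim Q'$. By the chain rule,
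$$D(P'\mid m)=\sum_kE\,D(p_k\mid m_k),\qquad D(Q'\mid m)=\sum_kE\,D(q_k\mid m_k).\tag{10}$$

Suppose $s_k\in(0,1)$ is $\mathcal F_{k-1}$-measurable, and put $z_k=(1-s_k)x_k+s_ky_k$. Given $\mathcal F_{k-1}$, the law of $z_k$ is $[p_k,q_k]_{s_k}$. Since $z_1,\dots,z_{k-1}$ are $\mathcal F_{k-1}$-measurable, the chain rule and convexity give
$$D\big((z_k)\mid m\big)\le\sum_kE\,D\big([p_k,q_k]_{s_k}\mid m_k\big).\tag{11}$$

*Case A.* Let $m$ be the product of the gamma laws with shapes $\alpha(k)$. Let $P'$ be the law of a $P$-distributed vector multiplied by an independent gamma variable $\Gamma$ of shape $|\alpha|$. Define $Q'$ from $Q$ likewise. Then $D(P'\mid m)=D(P\mid\mu)$ and $D(Q'\mid m)=D(Q\mid\mu)$.

Take $s_k=\frac12$. By (10), (11) and Lemma 2(i),
$$D\big(\tfrac12(x+y)\mid m\big)\le D(P\mid\mu)+D(Q\mid\mu).$$
Normalization carries $m$ to $\mu$ and does not increase entropy. It carries $\frac12(x+y)$ to $(1-T)\xi+T\eta$, where
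$$\xi=x/|x|,\qquad\eta=y/|y|,\qquad T=|y|/(|x|+|y|).$$
This proves (3). Both $|x|$ and $|y|$ are distributed like $\Gamma$, so $E|\operatorname{logit}T|\le2E|\log\Gamma|<\infty$.

*Case B.* Let $m$, $P'$, $Q'$ be the laws of the sequence of cuts under $\mu$, $P$, $Q$. Passing to the cuts is one-to-one and so preserves entropy. Let $\xi$ and $\eta$ be the vectors with cuts $(x_k)$ and $(y_k)$.

Fix $t\in(0,1)$ and put $\zeta_t=(1-t)\xi+t\eta$. Both $\lambda(k)$ and $R_k(\lambda)$ are linear in $\lambda$. Therefore
$$V_k(\zeta_t)=(1-s_k)x_k+s_ky_k,\qquad\operatorname{logit}s_k=\operatorname{logit}t+\log\frac{R_k(\eta)}{R_k(\xi)} .\tag{12}$$
The weight $s_k$ depends only on the first $k-1$ cuts. So (11) applies and bounds $D(\zeta_t\mid\mu)$. If all cuts are beta with $a_k+b_k\ge1$, then Lemma 2(i) and (10) give (3) with $T=t$.

In general, let $T$ be beta $(\delta,\delta)$ with $\delta=M^{-3}$, independent of the $U_k$. By convexity, $D(\zeta_T\mid\mu)$ is at most the average of $D(\zeta_t\mid\mu)$ over the law of $T$. In the $k$th term of (11), hold $\mathcal F_{k-1}$ fixed and average over $t$ first. By (12) and the appropriate part of Lemma 2, the result is at most $D(p_k\mid m_k)+D(q_k\mid m_k)$. Now (10) gives (3). Finally, $E|\operatorname{logit}T|$ is finite and depends only on $M$. ∎

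PROOF OF COROLLARY 1. We may assume $\mu(A)\mu(B)>0$. Apply Theorem 3 to $P=\mu(\cdot\mid A)$ and $Q=\mu(\cdot\mid B)$, with $T=t$. The mixture lies in the analytic set $(1-t)A+tB$. Its entropy is therefore at least $-\log\mu[(1-t)A+tB]$, while by (3) it is at most $-\log\mu(A)-\log\mu(B)$.

If $a_1+b_1<1$, take $A=\{\lambda(1)\le\epsilon\}$ and $B=\{\lambda(1)\ge1-\epsilon\}$. As $\epsilon\to0$, the left side is $O(\epsilon)$ and the right side has order $\epsilon^{a_1+b_1}$. ∎

**REMARK 4.** The coefficient 1 of $D(P\mid\mu)$ in (3) is what makes (5) work. In that application $P$ is a restricted posterior, and a single remote observation can make its entropy much larger than $n$.

## 5. Convexity and regularity cannot be omitted

In both examples below, the posterior fails to concentrate at $\theta$ even in probability.

**THEOREM 4.** *There are a Dirichlet measure $\mu$, closed convex sets $K_1,K_2\subset\Lambda$ of positive measure, and a point $\theta$ in the carrier of $\nu=\mu(\cdot\mid K_1\cup K_2)$, such that $(\theta,\nu)$ is not consistent.*

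PROOF. Take $\alpha(i)=\exp(-3^i)$ and $\theta(i)=2^{-i}$, and let
$$K_1=\{\lambda(1)\ge\tfrac34\},\qquad K_2=\{\lambda(2k)\le\alpha(2k+1)+3\lambda(2k+1)\ \text{ for all }k\ge1\}.$$

We first show that every neighborhood of $\theta$ meets $K_2$ in positive measure. A gamma variable of shape $a\le1$ is at most $\epsilon<1$ with probability at least
$$e^{-\epsilon}\epsilon^a\ge1-\epsilon-a\log(1/\epsilon).\tag{13}$$
So the probabilities of the events $G(2k)>\frac12\alpha(2k+1)$ are summable. For large $l$, with probability at least $\frac12$, none of these events occurs with $k>l$, and also $\sum_{i>2l+1}G(i)\le2^{-l}$.

Independently, $(G(1),\dots,G(2l+1))$ lies with positive probability in any given neighborhood of $(\theta(1),\dots,\theta(2l+1))$. If that neighborhood is small, then $|G|\ge\frac12$ and $G(2k)<3G(2k+1)$ for $k\le l$. Thus $G/|G|\in K_2$, and $G/|G|$ is as close to $\theta$ as desired when $l$ is large.

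Now let $n=4^k$, and consider the event $\max_{j\le n}X_j=2k$. Its $P_\theta$-probability tends to $e^{-1}-e^{-2}$. On this event $e^{\ell_n(\lambda)}\le\lambda(2k)$, so
$$\int_{K_2}e^{\ell_n}d\mu\le(1+3/|\alpha|)\,\alpha(2k+1)=O\big(\exp(-3\cdot9^k)\big).$$

For a lower bound on $K_1$, require
$$12k\le G(1)\le12k+1,\qquad1\le G(i)\le2\quad(2\le i\le2k),\qquad\sum_{i>2k}G(i)\le2 .$$
Then $\lambda=G/|G|$ is in $K_1$, and $\lambda(i)\ge1/(17k)$ for $i\le2k$. A gamma density of shape $a\le1$ is at least $av^{-1}e^{-v}$ at $v\ge1$. So the requirements have probability at least $e^{-O(k)}\prod_{i\le2k}\alpha(i)$, and
$$\int_{K_1}e^{\ell_n}d\mu\ge\exp\big[-(\tfrac32+o(1))9^k\big].$$
On the events considered, therefore, $\nu_n(K_1)\to1$. But $\theta(1)=\frac12$. ∎

**REMARK 5.** In this example $\mu(\cdot\mid K_2)$ is consistent at $\theta$, by Theorem 1. The usual arguments do not show this.

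First, with probability bounded away from zero, the unrestricted posterior gives $K_2$ mass at most $\exp(-9^k)$ at time $n=4^k$. This is smaller than any exponential in $n$. So one cannot take an exponential bound for the Dirichlet posterior and divide it by $\mu_n(K_2)$.

Second, the left side of (13) shows that $G(i)\le e^{-1/\alpha(i)}$ infinitely often, almost surely. Hence $\sum\theta(i)\log[\theta(i)/\lambda(i)]=\infty$ for $\mu$-almost all $\lambda$, and Schwartz's condition fails.

**THEOREM 5.** *There are a tail-free prior $\mu$ with carrier $\Lambda$, a closed convex $K\subset\Lambda$ with $\mu(K)>0$, and a point $\theta$ in the carrier of $\nu=\mu(\cdot\mid K)$, such that $(\theta,\nu)$ is not consistent. The cuts may be taken all beta, or all with positive $C^\infty$ densities on $[0,1]$.*

Before conditioning, this prior is consistent at every point of $\Lambda$, by Theorem 6 of [7].

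PROOF. The idea is to make certain cuts nearly two-valued, so that observing state $k$ forces $V_k$ to be large. Linear restrictions then transmit this to $\lambda(1)$.

In this proof $k$ is even and at least 4. All other cuts are uniform, which ensures $\mu(\Lambda)=1$. We shall choose $\sigma_k>0$, $m_k$ and $\rho_k\in(0,\frac12)$ recursively, with
$$\sigma_4=\tfrac1{16},\qquad\sigma_{k+2}=2^{-k-1}\rho_k\sigma_k .$$
Set
$$K=\{\lambda: R_k(\lambda)\ge\sigma_k\ \text{ and }\ \lambda(k)\le2\sigma_k\lambda(1)\ \text{ for all }k\}.$$
This set is closed and convex, and on it $V_k\le2\lambda(1)$. Define $\theta$ by
$$\theta(1)=\tfrac18,\quad\theta(2)=\theta(3)=\tfrac38,\quad\theta(k)=\tfrac18\sigma_k,\quad\theta(k+1)=\tfrac{15}8\sigma_k-2\sigma_{k+2}.$$
Then $R_k(\theta)=2\sigma_k$, and $\theta$ satisfies every restriction strictly.

*The recursion.* Suppose $\sigma_k$ and the laws of the first $k-1$ cuts have been chosen, all with positive densities. Let $E_k$ be the event that

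- the restrictions of index less than $k$ hold;
- $\lambda(1)\ge\frac34$;
- $\sigma_k\le R_k\le\frac32\sigma_k$.

This event depends only on the first $k-1$ cuts, and has positive probability. Indeed, a point satisfying its inequalities strictly is obtained from $\theta$ as follows: replace the first three coordinates by $\frac{13}{16},\frac1{32},\frac1{32}$, and move mass $\frac34\sigma_k$ from the states $i\ge k$ to state $k-1$. Put $n_k=\lceil1/\sigma_k\rceil$ and
$$w_k=\int_{E_k}\min\big[\tfrac12\sigma_k,\lambda(1),\dots,\lambda(k-1)\big]^{n_k}\,d\mu>0 .$$

Choose $m_k$ with a positive density, and then $\rho_k$, so that
$$m_k[0,\tfrac18\sigma_k]\ge1-2^{-k},\qquad\int_0^{1/2}v\,m_k(dv)\le\frac{w_k}{k}\,m_k[\tfrac12,1-\rho_k].\tag{14}$$
To do so, take $m_k$ weakly close to the law on $\{0,1\}$ which gives odds $2^{-k-1}$ to the point 1, and then take $\rho_k$ small. That two-point law is the limit of beta $(2^{-k-1}b,b)$ as $b\to0$. It is also a limit of laws with positive $C^\infty$ densities.

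*The later restrictions.* Suppose the first $k$ cuts are given, the restrictions of index at most $k$ hold, $\lambda(1)\ge\frac1{16}$, and $V_k\le1-\rho_k$. We claim that the conditional probability of $K$ is at least $\frac12$.

With probability at least $1-\sum_{j>k}2^{-j}$, we have $V_j\le1-2^{-j}$ for all odd $j>k$ and $V_j\le\frac18\sigma_j$ for all even $j>k$. By induction over even $j\ge k$,
$$R_{j+2}\ge\sigma_j\rho_j2^{-j-1}=\sigma_{j+2}.$$
Also $\lambda(j)\le V_j\le\frac18\sigma_j\le2\sigma_j\lambda(1)$ for even $j>k$. This proves the claim.

Since $V_k(\theta)=\frac1{16}$, the claim applies whenever the first $k$ cuts are close enough to those of $\theta$. Hence $\mu(K)>0$ and $\theta\in C(\nu)$.

*The posterior.* Let $n=n_k$, and consider the event $\max_{j\le n}X_j=k$. Its $P_\theta$-probability tends to $e^{-15/8}-e^{-2}>0$. On this event $e^{\ell_n}\le\lambda(k)\le V_k$, so
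$$\int_{V_k<1/2}e^{\ell_n}d\mu\le\int_0^{1/2}v\,m_k(dv).$$
On $E_k\cap\{\frac12\le V_k\le1-\rho_k\}$ we have
$$\tfrac12\sigma_k\le\lambda(k)\le\tfrac32\sigma_k\le2\sigma_k\lambda(1),$$
so the claim applies there too. It gives
$$\int_{K\cap\{V_k\ge1/2\}}e^{\ell_n}d\mu\ge\tfrac12w_k\,m_k[\tfrac12,1-\rho_k].$$
By (14), $\nu_n\{V_k<\frac12\}\le2/k$. Since $V_k\le2\lambda(1)$ on $K$, it follows that $\nu_n\{\lambda(1)\ge\frac14\}\ge1-2/k$. But $\theta(1)=\frac18$. ∎

**REMARK 6.** Regularity is sufficient for Theorem 1, and we do not claim it is necessary. We have not decided the case of identically distributed beta cuts with $a+b<1$, nor that of a common density which is merely continuous and positive. Restrictions of prior probability zero are outside the scope of Theorem 1.
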